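# Exact adaptive rates for wavelet estimation of time-varying autoregressive processes

Claude

*Autonomous unpublished manuscript*

We study the estimation of one parameter function $a_i$ of a time-varying autoregression of order $p$. Each function $a_\nu$ has its own unknown Besov smoothness $m_\nu$, and the innovation variance may vary arbitrarily between two positive bounds. A data-driven wavelet threshold estimator is shown to attain the minimax $L_2$ rate $T^{-2m_i/(2m_i+1)}$, with no logarithmic factor, whenever $\min_\nu m_\nu>m_i/(4m_i+2)$. The result covers the classes $B^m_{\pi,q}$ with $m>1/\pi$ and functions of bounded variation, and needs only finitely many moments. The threshold $m_i/(4m_i+2)$ cannot be lowered, even for Gaussian innovations, for any $p\ge2$ and any $i$, with the possible exception of $(p,i)=(2,1)$.

*Keywords:* minimax rates; nonlinear thresholding; orthogonal estimating equations; time-varying autoregression; wavelet estimators

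## 1. Introduction

Autoregressions are among the simplest descriptions of serial dependence, and letting their coefficients change with time extends them to many non-stationary series. On the usual rescaled time axis, the observations $X_t=X_{t,T}$ satisfy

$$X_t+\sum_{\nu=1}^p a_\nu(t/T)X_{t-\nu}=\sigma(t/T)\varepsilon_t,\qquad t=1,\dots,T,\tag{1.1}$$

with independent standardized innovations $\varepsilon_t$. The functions $a_1,\dots,a_p$ need not be equally regular. One would like to estimate each of them as accurately as its own regularity permits.

Dahlhaus, Neumann and von Sachs (1999) treated this problem by thresholding least-squares estimates of wavelet coefficients. For $a_\nu$ in Besov classes $B^{m_\nu}_{p_\nu,q_\nu}$, their Theorem 2.2 bounds the $L_2$ risk for $a_i$ by a multiple of $(\log T/T)^{2m_i/(2m_i+1)}$. It requires $m_\nu>1/2+1/\min\{p_\nu,2\}$, hence $m_\nu>1$, for every $\nu$. It also requires a continuous $\sigma$, bounds on all cumulants of $\varepsilon_t$, a condition on the estimated thresholds and, for the untruncated loss, a moment condition on an inverse design matrix. They conjectured that $T^{-2m_i/(2m_i+1)}$ is the minimax rate and can be reached adaptively.

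Exact rates have since been obtained in related settings. Moulines, Priouret and Roueff (2005) found pointwise minimax rates under a common Hölder exponent, and Giraud, Roueff and Sanchez-Perez (2015) constructed adaptive minimax forecasts. For $p=1$, constant $\sigma$ and a differentiable coefficient, Arkoun, Brua and Pergamenshchikov (2018, 2021) attained the Pinsker bound adaptively. For varying-coefficient regression with independent observations, unequal smoothness was studied by Fan and Zhang (1999) and Klopp and Pensky (2015). The latter bound the total risk of all coefficients, with a logarithmic loss for inhomogeneous functions. These results do not say how rough the other coefficients in (1.1) may be before the estimation of $a_i$ suffers.

In this paper we show that the exact rate is attained adaptively as soon as

$$\min_\nu m_\nu>\frac{m_i}{4m_i+2}.\tag{1.2}$$

Smoothness $1/4$ of the other coefficients is therefore always enough. Conversely, if $p\ge2$, $(p,i)\neq(2,1)$ and their smoothness is below the right-hand side of (1.2), then no estimator attains this rate. The same threshold was found by Wang, Brown, Cai and Levine (2008) for the effect of a rough mean on variance function estimation; see Cai and Wang (2008) for a wavelet procedure. The mechanism here is different: a rough coefficient and a rough variance together can imitate a smooth coefficient at another lag.

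The main difficulty is that the covariance matrix of the regressors may change substantially from one observation to the next. We use an instrument, made of products of residuals, that is orthogonal to the unwanted regressors for every sequence of variances. This gives an orthogonal estimating equation in the sense of Neyman (1959). The equation is polynomial in the coefficients, so we can replace each factor in it by a separate statistic from nearby observations and avoid the error of a pilot estimate. Removing plug-in bias by products of independent statistics goes back to Hoeffding (1948). Related higher-order corrections are developed by Robins, Li, Tchetgen and van der Vaart (2008) and Bonhomme, Jochmans, Newey and Weidner (2026). Our thresholding step is a version of the rule of Birgé and Massart (2000), tuned by sample splitting.

Section 2 defines the estimator and states the results. Section 3 gives the properties of the empirical coefficients, and Section 4 contains two examples. The upper and lower bounds are proved in Sections 5 and 6. Section 7 and the Appendix supply the remaining proofs.

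## 2. Assumptions and the main results

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_\pi$ for the $\ell_\pi$ norm, $\|\cdot\|_\pi$ for the norm of $L_\pi[0,1]$, $\|\cdot\|=\|\cdot\|_2$, and $\|\xi\|_{(q)}=(\mathrm E|\xi|^q)^{1/q}$. The positive constants $c,C$ may change from line to line. Outside Section 6 they depend only on $p$, the basis and the constants in the assumptions, and $T$ is supposed to exceed such a constant.

We use an orthonormal wavelet basis of $L_2[0,1]$ from Cohen, Daubechies and Vial (1993), with coarsest level $j_0$. There are $2^j$ wavelets $\psi_{jk}$ at each level $j\ge j_0$, and we denote the $2^{j_0}$ scaling functions by $\psi_{j_0-1,k}$. The functions at level $j$ are supported in intervals of length at most $C2^{-j}$ with bounded overlap.

**Assumption 1.** For some integer $r\ge2$, the $\psi_{jk}$ are in $C^r[0,1]$, with $\|\psi_{jk}^{(n)}\|_\infty\le C2^{j(n+1/2)}$ for $0\le n\le r$. For $j\geq j_0$ they are orthogonal to polynomials of degree less than $r$.

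**Assumption 2.** The $\varepsilon_t$ are independent, not necessarily identically distributed, with mean 0, variance 1 and $\mathrm E|\varepsilon_t|^\mu\le C_0$. The initial values $X_{1-p},\dots,X_0$ are independent of them and have $\mu$th absolute moments at most $C_0$. The order $\mu$ is specified in Theorem 2.1.

**Assumption 3.** For some $\rho>0$ and all $x\in[0,1]$, the polynomial $1+\sum_\nu a_\nu(x)z^\nu$ has no zero in $|z|\le1+\rho$. Moreover, $0<C_1\le\sigma(x)\le C_2$.

This implies $|a_i|\le\binom pi\le2^p-1$. For a function $f$ with coefficients $\beta_{jk}=\int f\psi_{jk}$, put

$$\|f\|_{m,\pi,q}=\Big|\big(2^{j(m+1/2-1/\pi)}|\beta_{j\cdot}|_\pi\big)_{j\ge j_0-1}\Big|_q .$$

**Assumption 4.** Each $a_\nu$ belongs to a class $\mathscr F_\nu$ of one of two types, with some radius $R_\nu>0$:

(a) the continuous functions with $\|f\|_{m_\nu,p_\nu,q_\nu}\le R_\nu$, where $1\le p_\nu,q_\nu\le\infty$ and $1/p_\nu<m_\nu<r$;

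(b) the functions whose supremum norm and total variation are at most $R_\nu$. In this case we set $m_\nu=p_\nu=1$.

Fix $i$. We construct the estimator in four steps. It has a first-order version ($\kappa=1$) and a second-order version ($\kappa=2$), which differ only in the first step.

*Step 1: estimating equations.* We seek statistics with $\mathrm EU_t\approx a_i(t/T)\mathrm EV_t$. Put

$$\mathbf X_s=(X_{s-1},\dots,X_{s-p})',\quad L=\lceil\log^2T\rceil,\quad d=2p+1,\quad H=(dp+1)L .$$

Let the $p\times p$ matrix $M_t$ and the vector $y_t$ have $k$th rows

$$\frac{\mathbf X_{t-kL}'}{(1+|\mathbf X_{t-kL}|^2)^{1/2}}\qquad\text{and}\qquad\frac{X_{t-kL}}{(1+|\mathbf X_{t-kL}|^2)^{1/2}},\qquad k=1,\dots,p,$$

respectively, and define

$$D_t=(\det M_t)^2,\qquad N_t=-\det(M_t)\operatorname{adj}(M_t)\,y_t,\qquad W_t=(D_t,N_t')'.$$

These are the ingredients of Jacobi's formula for least squares; see Berman (1988). For $\kappa=1$, take $U_t=N_{t,i}$ and $V_t=D_t$.

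For $\kappa=2$, let $\vartheta\in\mathbb R^p$, $\vartheta_0=1$ and $e_s(\vartheta)=X_s+\vartheta'\mathbf X_s$. Define

$$Z_t(\vartheta)=\sum_{k=1}^i\vartheta_{i-k}\,e_{t-k}(\vartheta)\prod_{1\le n\le p,\ n\ne k}e_{t-n}(\vartheta)^2,\tag{2.1}$$

$$v_t(\vartheta)=\prod_{n=1}^pe_{t-n}(\vartheta)^2,\qquad u_t(\vartheta)=\vartheta_iv_t(\vartheta)-Z_t(\vartheta)e_t(\vartheta).$$

Both $u_t$ and $v_t$ have degree at most $d$ in $\vartheta$ and are homogeneous of degree $2p$ in the observations. For a polynomial $F$ of degree at most $d$, let $F^\sharp$ be its polarization. This is the unique symmetric $d$-linear form on $\mathbb R^{1+p}$ with $F^\sharp((1,\vartheta),\dots,(1,\vartheta))=F(\vartheta)$, and it depends linearly on $F$. Take

$$U_t=u_t^\sharp(W_t,W_{t-pL},\dots,W_{t-(d-1)pL}),\qquad V_t=v_t^\sharp(W_t,W_{t-pL},\dots,W_{t-(d-1)pL}).\tag{2.2}$$

*Step 2: two samples.* Divide $(0,1]$ into *cells* $(\tau/T,\tau'/T]$, with integers $\tau,\tau'$ such that $4H\le\tau'-\tau\le8H$. For $x$ in such a cell and $n=1,2$, put

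$$U^{(n)}(x)=\frac1H\sum_{t=\tau+(2n-1)H+1}^{\tau+2nH}U_t+\frac{\mathcal N}{T},\tag{2.3}$$

and define $V^{(n)}$ in the same way. Here $\mathcal N$ is an auxiliary standard normal variable, drawn independently for each cell and each of the four functions.

*Step 3: empirical coefficients.* For a dyadic interval $I$ of length $2^{-J}$, write $\langle f\rangle_I=2^J\int_If$. Let $\Lambda_I$ be the vector of the first $r$ Legendre polynomials on $I$, normalized so that $\langle\Lambda_I\Lambda_I'\rangle_I$ is the identity. Put

$$\hat G_I=\langle V^{(1)}\Lambda_I\Lambda_I'\rangle_I,\qquad\hat\alpha_I=\hat G_I^{-1}\langle U^{(1)}\Lambda_I\rangle_I,$$

with $\hat\alpha_I=0$ if $\hat G_I$ is singular. Let $[\,\cdot\,]$ denote truncation to the interval from $-2^p$ to $2^p$, and define

$$\tilde a_J=[\Lambda_I'\hat\alpha_I]\ \text{ on each }I,\qquad\tilde\beta^J_{jk}=\int\tilde a_J\psi_{jk}.$$

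*Step 4: thresholding.* For each integer $l$ with $j_0\le l\le\log_2T$, put $J=J(l)=\lfloor(l+\log_2T)/2\rfloor$. Keep all $\tilde\beta^J_{jk}$ with $j\le l$. At each level $j>l$, keep the

$$K_j=\lfloor2^{\,l-3(j-l)/4}\rfloor$$

coefficients of largest modulus, breaking ties by their index. Let $\hat a_{i,l}=[\sum_{\rm kept}\tilde\beta^J_{jk}\psi_{jk}]$, which involves a finite sum. Our estimator is $\hat a_i=\hat a_{i,\hat l}$, where $\hat l$ minimizes $\Gamma(\hat a_{i,l})$ and

$$\Gamma(f)=\int\big(V^{(2)}f^2-2U^{(2)}f\big).$$

The procedure uses only the data, the order $p$ and the basis.

**Theorem 2.1.** *Let $m_*=\min_\nu m_\nu$, and take suprema over all models satisfying Assumptions 1–4.*

*(i) If $\mu=10p$, the second-order estimator satisfies*

$$\sup\mathrm E\|\hat a_i-a_i\|^2=O\Big(T^{-2m_i/(2m_i+1)}+(\log^2T/T)^{4m_*}\Big).$$

*In particular, its risk is $O(T^{-2m_i/(2m_i+1)})$ if $m_*>m_i/(4m_i+2)$.*

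*(ii) If $\mu=5$, the first-order estimator satisfies the same bound with $2m_*$ in place of $4m_*$. In particular, its risk is $O(T^{-2m_i/(2m_i+1)})$ if $m_*>m_i/(2m_i+1)$.*

The lower bounds hold in a much smaller model. Let $\mathcal R_{T,i}$ be the minimax value of $\mathrm E\|\hat a-a_i\|^2$ under Assumptions 3 and 4 when the $\varepsilon_t$ are standard normal, $\sigma$ is continuous, and the initial values follow the stationary law for the parameters at time 0.

**Theorem 2.2.** *(i) We have $\liminf_{T\to\infty}T^{2m_i/(2m_i+1)}\mathcal R_{T,i}>0$.*

*(ii) Let $C_1<C_2$. Suppose that there are $j,k\in\{1,\dots,p\}\setminus\{i\}$, possibly equal, with $k=|i-j|$ and $\max\{m_j,m_k\}<m_i/(4m_i+2)$. Then*

$$T^{2m_i/(2m_i+1)}\mathcal R_{T,i}\to\infty .$$

*(iii) If $\mathscr F_i$ is defined as in Assumption 4(a), but with $0<m_i<1/p_i$, then $\liminf_{T\to\infty}\mathcal R_{T,i}>0$.*

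**Remark 2.3.** In Theorem 2.2(ii) one can take $(j,k)=(1,i-1)$ if $i\ge2$, and $(j,k)=(3,2)$ if $i=1$ and $p\ge3$. Suppose that $p\ge2$, $(p,i)\ne(2,1)$, $C_1<C_2$, and the other coefficients have a common smoothness $m'$. Then the rate $T^{-2m_i/(2m_i+1)}$ is attained adaptively if $m'>m_i/(4m_i+2)$, and by no estimator if $m'<m_i/(4m_i+2)$. We leave open the case of equality, the threshold for $(p,i)=(2,1)$, and the minimax rate below the threshold.

**Remark 2.4.** Under the assumptions of Dahlhaus *et al.* (1999), all moments are finite and $m_*>1$. Both parts of Theorem 2.1 then give the exact rate for the untruncated loss, and Theorem 2.2(i) proves their conjectured lower bound. We make no claim about removing the logarithm for their particular estimator.

**Remark 2.5.** The noise in (2.3) serves only in a coupling argument. Averaging $\hat a_i$ over it gives a non-randomized estimator whose risk is no larger, by Jensen's inequality.

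## 3. Statistical properties of the empirical coefficients

In this section and in Sections 5 and 7, Assumptions 1–4 hold with $(\kappa,\mu)=(1,5)$ or $(2,10p)$. Put

$$h=H/T,\qquad B_T=h^{\min\{2\kappa m_*,1\}}+h^{\min\{2m_i,1\}},$$

and let $\tilde p=\min\{p_i,2\}$ and $\tilde s=m_i+1/2-1/\tilde p$.

The first proposition reduces the problem to two independent noisy observations of a pair $(wa_i,w)$. The weight $w$ is unknown and has no smoothness.

**Proposition 3.1.** *The joint law of $(U^{(1)},V^{(1)})$ and $(U^{(2)},V^{(2)})$ is within total variation distance $C/T$ of the law of two independent pairs of random step functions. Each of these pairs, written $(U,V)$, has the following properties.*

*(i) For every deterministic $g\in L_2[0,1]$,*

$$\Big\|\int g(U-\mathrm EU)\Big\|_{(5)}+\Big\|\int g(V-\mathrm EV)\Big\|_{(5)}\le CT^{-1/2}\|g\|.$$

*(ii) There is a deterministic function $w$ with $c\le w\le C$ such that $b=|\mathrm EV-w|+|\mathrm EU-wa_i|$ satisfies $\|b\|^2\le CB_T$.*

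We call these the *ideal pairs*. The empirical coefficients computed from them have a linear error of the usual size and a remainder that is small in $\ell_2$.

**Proposition 3.2.** *Let $2^{j_0}\le2^J\le T$, let $\beta_{jk}=\int a_i\psi_{jk}$, and compute $\tilde\beta^J_{jk}$ from the first ideal pair. Then $\tilde\beta^J_{jk}=\beta_{jk}+z_{jk}+\varrho_{jk}$, where*

$$\sup_{j,k}\|z_{jk}\|_{(5)}\le CT^{-1/2},\qquad\mathrm E\sum_{j,k}\varrho_{jk}^2\le C\big(2^{-2J\tilde s}+2^{2J}T^{-2}+B_T\big).$$

## 4. Two examples

The examples illustrate the asymptotic statements. We have not studied finite-sample performance.

**Example 1.** Let $p=2$ and $m_2=2$, and let $a_1$ be Hölder continuous with exponent $m_1$. For $i=2$, the instrument (2.1) is

$$Z_t(\vartheta)=\vartheta_1e_{t-1}(\vartheta)e_{t-2}(\vartheta)^2+e_{t-1}(\vartheta)^2e_{t-2}(\vartheta).$$

The rate $T^{-4/5}$ for $a_2$ is attained if $m_1>1/5$, and is unattainable if $m_1<1/5$ and $C_1<C_2$. The theorem of Dahlhaus *et al.* (1999) gives $(\log T/T)^{4/5}$ for $m_1>1$.

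**Example 2.** In both processes simulated by Dahlhaus *et al.* (1999), $a_2$ is constant and $a_1$ has jumps, so their theorem does not apply. Since $a_1$ has bounded variation, Theorem 2.1 gives risk $O(T^{-2/3})$ for $a_1$. For $a_2$ it gives $O(T^{-2m/(2m+1)})$ for every $m<r$.

## 5. Proof of the main theorem

*Proof of Theorem 2.1.* The loss is bounded by $4^{p+1}$. By Proposition 3.1 we may therefore work with the ideal pairs, at a cost of $O(T^{-1})$. Write $m=m_i$ and $r_T=T^{-2m/(2m+1)}$. Since $h\asymp\log^2T/T$, both $h$ and $h^{2m}$ are $O(r_T)$. It thus suffices to prove

$$\mathrm E\|\hat a_i-a_i\|^2\le C(r_T+B_T).\tag{5.1}$$

We begin with a deterministic inequality. Let $y=\beta+z+\varrho$ be a finite vector. Let $S$ and $S_0$ index the $K$ entries of largest modulus of $y$ and $\beta$, respectively. A set used as a subscript means that entries outside it are replaced by zero. By Hölder's inequality,

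$$E_K:=\max_{\#S'=K}|(y-\beta)_{S'}|\le K^{3/10}|z|_5+|\varrho|.$$

Since $|y_{S_0\setminus S}|\le|y_{S\setminus S_0}|$, we have $|\beta_{S_0\setminus S}|\le|\beta_{S_0^c}|+2E_K$. Hence

$$|y_S-\beta|\le E_K+|\beta_{S^c}|\le3E_K+2|\beta_{S_0^c}|.$$

Every entry of $\beta_{S_0^c}$ has modulus at most $(K+1)^{-1/\tilde p}|\beta|_{\tilde p}$. Consequently, for every $K\ge0$,

$$|y_S-\beta|^2\le C\big\{(K+1)^{1-2/\tilde p}|\beta|_{\tilde p}^2+K^{3/5}|z|_5^2+|\varrho|^2\big\}.\tag{5.2}$$

Choose $l$ with $2^l\le T^{1/(2m+1)}<2^{l+1}$, and let $J=J(l)$. Then $2^J\asymp T^{(m+1)/(2m+1)}$, so $2^{2J}T^{-2}\le Cr_T$. Also,

$$\tilde s(m+1)\ge m.$$

Indeed, $\tilde s=m$ if $\tilde p=2$, and $\tilde s\ge\max\{1/2,m-1/2\}$ otherwise. Thus $2^{-2J\tilde s}\le Cr_T$, and Proposition 3.2 gives $\mathrm E\sum\varrho_{jk}^2\le C(r_T+B_T)$.

The $z_{jk}$ with $j\le l$ contribute at most $C2^l/T\le Cr_T$ to the risk of $\hat a_{i,l}$. At the levels $j>l$ we apply (5.2). Since $\mathrm E|z_{j\cdot}|_5^2\le C2^{2j/5}/T$,

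$$\sum_{j>l}K_j^{3/5}\mathrm E|z_{j\cdot}|_5^2\le C\frac{2^l}T\sum_{j>l}2^{-(j-l)/20}\le Cr_T.$$

By Lemma A.1(i) and the identity $2\tilde s+2/\tilde p-1=2m$,

$$\sum_{j>l}(K_j+1)^{1-2/\tilde p}|\beta_{j\cdot}|_{\tilde p}^2\le C2^{-2lm}\sum_{j>l}2^{(j-l)\{(3/4)(2/\tilde p-1)-2\tilde s\}}\le Cr_T.$$

The series converges because the expression in braces equals $-2m$ if $\tilde p=2$ and is at most $-1/4$ otherwise. Truncation cannot increase the error, so

$$\mathrm E\|\hat a_{i,l}-a_i\|^2\le C(r_T+B_T).\tag{5.3}$$

It remains to treat the selection of $\hat l$. Let $U,V,w,b$ refer to the second ideal pair, and put $\phi_n=\hat a_{i,n}-a_i$ for each candidate level $n$. Then

$$\Gamma(\hat a_{i,n})-\Gamma(a_i)=\int w\phi_n^2+\int(V-w)\phi_n(\phi_n+2a_i)-2\int(U-wa_i)\phi_n .$$

The $\phi_n$ are uniformly bounded and independent of $(U,V)$. Split $U$ and $V$ into their means and centred parts, and apply Proposition 3.1(i) conditionally on the first pair. This bounds the modulus of the last two terms by $(C\|b\|+\theta_n)\|\phi_n\|$, with random variables $\theta_n\geq0$ satisfying $\mathrm E\theta_n^2\le C/T$.

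There are $O(\log T)$ candidates. Hence $\theta=C\|b\|+\max_n\theta_n$ satisfies $\mathrm E\theta^2\le C(B_T+\log T/T)$. The definition of $\hat l$ gives

$$c\|\phi_{\hat l}\|^2-\theta\|\phi_{\hat l}\|\le C\|\phi_l\|^2+\theta\|\phi_l\|,$$

and therefore $\|\phi_{\hat l}\|^2\le C(\|\phi_l\|^2+\theta^2)$. Together with (5.3), this proves (5.1). □

## 6. Proof of the lower bounds

Part (ii) of Theorem 2.2 rests on the completeness of the normal scale family.

**Lemma 6.1.** *Let $C_1<C_2$, and let $e=\sigma\varepsilon$, where $\sigma$ is uniform on $[C_1,C_2]$ and $\varepsilon$ is an independent standard normal variable. Then*

$$\inf_g\mathrm E\big(1-e^2\,\mathrm E\{g(\sigma)\mid e\}\big)^2=0,$$

*where $g$ ranges over the bounded measurable functions.*

*Proof.* The functions $y^2\mathrm E\{g(\sigma)\mid e=y\}$ form a linear subspace of the even functions that are square integrable under the law of $e$. Suppose that an even function $\phi$ is orthogonal to this subspace. Then $\mathrm E\{\phi(e)e^2g(\sigma)\}=0$ for all $g$, so

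$$\int_0^\infty\phi(y)y^2\exp\{-y^2/(2\sigma^2)\}\,dy=0$$

for almost every $\sigma\in[C_1,C_2]$, with absolute convergence. After a change of variable to $y^2$, the integral is a Laplace transform evaluated at $1/(2\sigma^2)$. Analyticity and uniqueness of Laplace transforms give $\phi=0$ almost everywhere. The subspace is therefore dense, and its closure contains the constant 1. □

*Proof of Theorem 2.2.* Write $m=m_i$. Fix a smooth function $\chi$ supported in $[-1/2,1/2]$, with $0\le\chi\le\chi(0)=1$. For fixed $\eta>0$, put

$$n=\lceil(\eta T)^{1/(2m+1)}\rceil,\qquad\epsilon=\gamma n^{-m},\qquad f_\theta(x)=\epsilon\sum_{\nu=1}^n\theta_\nu\chi(nx-\nu+1/2),$$

where $\theta\in\{0,1\}^n$. By Lemma A.3 we can choose $\gamma>0$, independently of $\eta$ and $T$, so that $\pm f_\theta\in\mathscr F_i$ and $\gamma^2\le(\log2)/32$.

We use two standard facts; see Tsybakov (2009, Chapter 2).

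- The Varshamov–Gilbert lemma gives, for $n\ge8$, at least $2^{n/8}$ vectors $\theta$ with mutual Hamming distances at least $n/8$. The corresponding functions have mutual squared distances at least $c\epsilon^2$.
- Fano's inequality states that, if $M$ laws have Kullback–Leibler divergence at most $K$ from a common law, then every test between them has maximal error probability at least $1-(K+\log2)/\log M$.

For each $f=f_\theta$ we shall construct a mixture $P_f$ of admissible laws with $a_i=-f$ such that, for large $T$,

$$\mathrm{KL}(P_f,P_0)\le\eta T\epsilon^2.\tag{6.1}$$

The right-hand side is at most $\gamma^2n$, so the error probability above is at least $1/2$ when $n\ge32$. It follows that

$$\liminf_{T\to\infty}T^{2m/(2m+1)}\mathcal R_{T,i}\ge c\,\eta^{-2m/(2m+1)},\tag{6.2}$$

with $c$ independent of $\eta$.

In the constructions for (i) and (ii), $a_\nu(0)=0$ for all $\nu$ and $\sigma(0)=C_1$. The initial values thus have a fixed law, and we may treat them as observed. The coefficients also tend to zero uniformly. Hence Assumption 3 holds for large $T$, and Minkowski's inequality in (1.1) bounds every moment of $X_t$ uniformly in $t$, $T$ and $\theta$.

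(i) Set the other coefficients to zero and $\sigma\equiv C_1$. Then

$$\mathrm{KL}(P_f,P_0)=\frac1{2C_1^2}\sum_tf(t/T)^2\,\mathrm EX_{t-i}^2\le CT\epsilon^2 .$$

Thus (6.1) holds with some fixed $\eta$.

(ii) We show that (6.1) can be arranged for every $\eta>0$. By Lemma 6.1, choose a bounded $g$ with

$$\mathrm E\big(1-e^2\mathrm E\{g(\sigma)\mid e\}\big)^2\le\frac{\eta C_1^2}{2C_2^2}.\tag{6.3}$$

Constants may now depend on $\eta$ and $g$. Choose $\beta$ with $\max\{m_j,m_k\}<\beta<m/(4m+2)$, and put $\delta=T^{-\beta}$. Then

$$\epsilon=o(\delta^2),\qquad\delta^{-2}=o(T).\tag{6.4}$$

Let $l=\min\{i,j\}$, so that $\{l,l+k\}=\{i,j\}$. For $t\ge1-p$, let $\xi_t$ be uniform on $\{-1,1\}$ and $\sigma_t$ uniform on $[C_1,C_2]$. These variables are independent of each other, of the innovations and of the initial values. Let $P_f$ be the law of the process

$$X_t=S_t+\delta\xi_t\sigma_t^2X_{t-k}+\sigma_t\varepsilon_t,\qquad S_t=f(t/T)\big\{X_{t-i}-\delta^{-1}\xi_{t-l}\,g(\sigma_{t-j})X_{t-j}\big\}.\tag{6.5}$$

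Given all $\xi_t$ and $\sigma_t$, this is model (1.1) with $a_i=-f$ and

$$a_k(x)=-\delta\sum_{t=1}^T\xi_t\sigma_t^2\chi(Tx-t),\qquad a_j(x)=\delta^{-1}\sum_{t=1}^Tf(t/T)\xi_{t-l}g(\sigma_{t-j})\chi(Tx-t).$$

The two expressions are added if $j=k$, and the remaining coefficients vanish. The function $\sigma$ interpolates $\sigma(0)=C_1$ and $\sigma(t/T)=\sigma_t$, $t\geq1$, linearly. By (6.4), the bumps have height $O(\delta)$. Lemma A.3 bounds the relevant Besov norms by $C\delta T^{\max\{m_j,m_k\}}\to0$. Hence $P_f$ is a mixture of admissible laws for large $T$.

Let $\mathcal X_t$ be generated by the $X_s$ with $s<t$. All expectations below are under $P_f$. The triple $(\xi_t,\sigma_t,\varepsilon_t)$ is independent of $(\mathcal X_t,S_t)$. Thus the conditional law of $X_t$ given $\mathcal X_t$ under $P_f$ is its conditional law under $P_0$, a mixture of normal laws, convolved with the conditional law of $S_t$.

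For a random variable $S$ with $|S|\le\bar S$ and an independent copy $S'$, Jensen's inequality and Hoeffding's lemma give

$$\mathrm{KL}\big(N(0,\sigma^2)*\mathcal L(S),N(0,\sigma^2)\big)\le\log\mathrm E\exp(SS'/\sigma^2)\le\frac{(\mathrm ES)^2}{\sigma^2}+\frac{\bar S^4}{2\sigma^4}.$$

Apply this conditionally, with $\bar S=C\epsilon\delta^{-1}|\mathbf X_t|$. The chain rule and the joint convexity of the divergence yield

$$\mathrm{KL}(P_f,P_0)\le C_1^{-2}\sum_{t=1}^T\mathrm E\{\mathrm E(S_t\mid\mathcal X_t)\}^2+CT\epsilon^4\delta^{-4}.\tag{6.6}$$

By (6.4), the last term is $o(T\epsilon^2)$. So is the contribution of $t\le p$, which is at most $C\epsilon^2\delta^{-2}$.

Fix $t>p$. Let $\mathcal G_t$ be generated by $\mathcal X_t$ and all $\xi_s,\sigma_s$ with $s<t$, except $\xi_{t-l}$ and $\sigma_{t-j}$. For $1\le s<t$, the variable $\check X_s=X_s-S_s$ is $\mathcal G_t$-measurable. Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density. Given the initial values and all $\xi_s,\sigma_s$, the density of $X_1,\dots,X_{t-1}$ is

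$$\prod_{s=1}^{t-1}\varphi_{\sigma_s}(\check X_s)\exp\big(-\delta^2\sigma_s^2X_{s-k}^2/2\big)\exp\big(\delta\xi_sX_{s-k}\check X_s\big).$$

The two omitted variables occur in separate factors. They are therefore conditionally independent given $\mathcal G_t$, and

$$\mathrm E(\xi_{t-l}\mid\mathcal G_t)=\tanh(\delta X_{t-l-k}\check X_{t-l}),\qquad\mathrm E\{g(\sigma_{t-j})\mid\mathcal G_t\}=\bar g(\check X_{t-j},\delta X_{t-j-k}),$$

where

$$\bar g(y,b)=\frac{\int_{C_1}^{C_2}g(\sigma)\varphi_\sigma(y)\exp(-b^2\sigma^2/2)\,d\sigma}{\int_{C_1}^{C_2}\varphi_\sigma(y)\exp(-b^2\sigma^2/2)\,d\sigma}.$$

The function $\bar g$ is bounded and continuous, and $\bar g(y,0)=\mathrm E\{g(\sigma)\mid e=y\}$.

Put $e_s=\sigma_s\varepsilon_s$. By (6.5), all moments of $X_s-e_s$ and $\check X_s-e_s$ tend to zero, uniformly in $s\ge1$ and $\theta$. Using $|\tanh x-x|\le|x|^3$, the boundedness of $\bar g$ and its uniform continuity on compact sets, we obtain

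$$\mathrm E(S_t\mid\mathcal G_t)=f(t/T)\big\{e_{t-i}\big(1-e_{t-j}^2\bar g(e_{t-j},0)\big)+\varrho_t\big\},$$

where $\mathrm E\varrho_t^2\to0$ uniformly in $t>p$ and $\theta$. The variables $e_{t-i}$ and $e_{t-j}$ are independent. By Jensen's inequality and (6.3),

$$\mathrm E\{\mathrm E(S_t\mid\mathcal X_t)\}^2\le\mathrm E\{\mathrm E(S_t\mid\mathcal G_t)\}^2\le\epsilon^2\{\eta C_1^2/2+o(1)\}.$$

Inserting this in (6.6) proves (6.1). Letting $\eta\downarrow0$ in (6.2) proves (ii).

(iii) For $0<\upsilon\le1/T$, consider

$$f(x)=\gamma\Big\{1-\sum_{t=0}^T\chi\big((x-t/T)/\upsilon\big)\Big\}.$$

This function vanishes at every $t/T$. By Lemma A.3, its Besov norm is at most $C\gamma\{1+(T+1)^{1/p_i}\upsilon^{1/p_i-m}\}$. Fix a small $\gamma>0$, and then choose $\upsilon=\upsilon(T)$ so small that $f\in\mathscr F_i$ and $\|f\|\ge\gamma/2$. With the other coefficients equal to zero, both $a_i=f$ and $a_i=0$ satisfy Assumption 3, and they give the same law of the data. Hence $\mathcal R_{T,i}\ge\gamma^2/16$. □

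## 7. Derivation of the properties of the empirical coefficients

### 7.1. Preparatory considerations

Write $a=(a_1,\dots,a_p)'$, $a_0\equiv1$, $e_s=\sigma(s/T)\varepsilon_s$ and $Y_s=(X_s,\dots,X_{s-2p})'$. The statistics $U_t$ and $V_t$ are functions of the windows $Y_{t-kL}$, $0\le k\le dp$.

Let $Y_s^\circ$ be the window obtained by running (1.1) over the times $s-L+1,\dots,s$ from zero initial values, with the same innovations. It is a linear function of $\varepsilon_{s-L+1},\dots,\varepsilon_s$. By Lemma A.2 there is a $\lambda<1$ such that the coefficient of $\varepsilon_{s-n}$ in $Y_s^\circ$ is $O(\lambda^n)$, and

$$\|Y_s\|_{(\mu)}+\|Y_s^\circ\|_{(\mu)}\le C,\qquad\|Y_s-Y_s^\circ\|_{(\mu)}\le C\lambda^L.\tag{7.1}$$

*In this subsection all statistics are computed from the windows $Y_s^\circ$*, and we omit the superscript. Windows whose indices differ by at least $L$ are then independent, and (1.1) holds exactly within each window.

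The index $t$ is one of the times in (2.3). Let $\omega_\nu$ be the oscillation of $a_\nu$ over the cell containing $t/T$, and let $\omega=\sum_\nu\omega_\nu$. All times entering $U_t$ and $V_t$ lie in this cell.

The equations at times $s-1,\dots,s-p$ can be written as

$$\mathbf e_s:=(e_{s-1},\dots,e_{s-p})'=\Phi_s\mathbf X_s+\mathbf r_s.\tag{7.2}$$

Here $\Phi_s$ is upper triangular with unit diagonal and $(\Phi_s)_{kn}=a_{n-k}((s-k)/T)$ for $n\ge k$. The vector $\mathbf r_s$ depends only on innovations before time $s-p$, so it is independent of $\mathbf e_s$.

**Lemma 7.1.** *For $s=t-npL$ with $0\le n<d$,*

$$c\le\mathrm ED_s\le C,\qquad|\mathrm EN_s-a(t/T)\,\mathrm ED_s|\le C\omega .$$

*Proof.* Let $\mathbf X$ be one of the regressor vectors in $M_s$, and let $v$ be a unit vector. Since the matrices in (7.2) are bounded and $\sigma\ge C_1$, we have $\mathrm E(v'\mathbf X)^2\ge c$. By the Cauchy–Schwarz inequality and (7.1),

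$$\mathrm E\frac{(v'\mathbf X)^2}{1+|\mathbf X|^2}\ge\frac{\{\mathrm E(v'\mathbf X)^2\}^2}{\mathrm E\{|\mathbf X|^2(1+|\mathbf X|^2)\}}\ge c.$$

The rows of $M_s$ are independent, and the determinant is linear in each row. Replacing the rows one at a time by independent $N(0,cI_p)$ vectors therefore does not increase the expected squared determinant. Thus $\mathrm ED_s\ge c^pp!$. The upper bound holds because the entries of $M_s$ are bounded by 1.

By (1.1), $y_s=-M_sa(t/T)+\tilde e+\tilde r$, where $|\tilde r|\le C\omega$ and $\tilde e_k=e_{s-kL}(1+|\mathbf X_{s-kL}|^2)^{-1/2}$. Hence

$$N_s=D_s\,a(t/T)-\det(M_s)\operatorname{adj}(M_s)(\tilde e+\tilde r).$$

The term containing $\tilde e$ has mean zero, because $(e_{s-kL})_{k\le p}$ is centred and independent of $(\mathbf X_{s-kL})_{k\le p}$. □

The next lemma is the orthogonality property of the instrument. It needs no relation between the variances at different times.

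**Lemma 7.2.** *Let $\Pi_t=\prod_{n=1}^p\sigma^2((t-n)/T)$ and $\Delta=\max_{0\le n\le p}|\vartheta-a((t-n)/T)|$. If $\kappa=2$, then uniformly for $\vartheta$ in a bounded set,*

$$\mathrm Ev_t(\vartheta)=\Pi_t+O(\Delta),\qquad\mathrm E\{u_t(\vartheta)-a_i(t/T)v_t(\vartheta)\}=O(\Delta^2).$$

*Proof.* Let $\mathbf z$ have entries $z_k=e_{t-k}\prod_{n\ne k}e_{t-n}^2$, with $1\le k,n\le p$. Independence and centring of the innovations give

$$\mathrm E\mathbf z=0,\qquad\mathrm E\,\mathbf e_t\mathbf z'=\Pi_tI_p.$$

Since $\mathbf z$ is independent of $\mathbf r_t$, (7.2) yields $\Phi_t\mathrm E(\mathbf X_t\mathbf z')=\Pi_tI_p$. Hence also $\mathrm E(\mathbf X_t\mathbf z')\Phi_t=\Pi_tI_p$. With $\mathbf 1_i$ denoting the $i$th unit vector, the $i$th column of this identity reads

$$\mathrm E(Z_t^*\mathbf X_t)=\Pi_t\mathbf 1_i,\qquad Z_t^*=\sum_{k=1}^ia_{i-k}((t-k)/T)\,z_k.$$

Now $e_s(\vartheta)=e_s+(\vartheta-a(s/T))'\mathbf X_s$, so $\|e_s(\vartheta)-e_s\|_{(2p)}\le C\Delta$ for $t-p\le s\le t$. Replacing one factor at a time and using Hölder's inequality, we get

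$$\mathrm Ev_t(\vartheta)=\Pi_t+O(\Delta),\qquad\mathrm E\{Z_t(\vartheta)\mathbf X_t\}=\Pi_t\mathbf 1_i+O(\Delta).$$

Finally, $e_t$ is independent of $Z_t(\vartheta)$, so

$$\mathrm E\{u_t(\vartheta)-a_i(t/T)v_t(\vartheta)\}=(\vartheta-a(t/T))'\big(\mathbf 1_i\mathrm Ev_t(\vartheta)-\mathrm E\{Z_t(\vartheta)\mathbf X_t\}\big)=O(\Delta^2).\qquad\square$$

**Lemma 7.3.** *For real numbers $c_t$,*

$$\Big\|\sum_tc_t(U_t-\mathrm EU_t)\Big\|_{(5)}\le C\Big(\sum_tc_t^2\Big)^{1/2}.$$

*The same holds for $V_t$.*

*Proof.* Expand the determinants and, if $\kappa=2$, the multilinear form. This writes $U_t$ as a fixed linear combination of products $\prod_{k=0}^{dp}g_k(Y_{t-kL})$ of independent factors. Apart from constants, the factors are of two kinds.

- If $\kappa=2$, then $g_0$ is a monomial of degree $2p$.
- For $k\ge1$ and $s=t-kL$, the factor is $X_{s-n}X_{s-n'}/(1+|\mathbf X_s|^2)$, with $0\le n\le p$ and $1\le n'\le p$. By (1.1), it equals $f_1(\mathbf X_s)+e_sf_2(\mathbf X_s)$ with uniformly bounded, uniformly Lipschitz $f_1,f_2$.

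Each factor has norm $\|\cdot\|_{(5)}$ at most $C$. Replacing $\varepsilon_{s-n}$, $0\le n<L$, by an independent copy changes a factor based on $Y_s$ by at most $C\lambda^n$ in this norm. For the first kind, these facts follow from Hölder's inequality and $\mu=10p$. For the second kind, they follow from the independence of $e_s$ and $\mathbf X_s$.

Each innovation enters at most one factor of a product. Let $\mathcal P_s$ be the difference of the conditional expectations given the innovations up to time $s$ and up to time $s-1$. Then $\mathcal P_sU_t$ is a conditional expectation of the change in $U_t$ caused by replacing $\varepsilon_s$; this device is taken from Wu (2005). Hence

$$U_t-\mathrm EU_t=\sum_{n=0}^{H-1}\mathcal P_{t-n}U_t,\qquad\|\mathcal P_{t-n}U_t\|_{(5)}\le C\lambda^{\,n\bmod L}.$$

For fixed $n$, the variables $c_t\mathcal P_{t-n}U_t$ are martingale differences. The Burkholder and Minkowski inequalities give

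$$\Big\|\sum_tc_t\mathcal P_{t-n}U_t\Big\|_{(5)}\le C\lambda^{\,n\bmod L}\Big(\sum_tc_t^2\Big)^{1/2}.$$

Since $\sum_{n<H}\lambda^{n\bmod L}\le(dp+1)/(1-\lambda)$, the assertion follows. The proof for $V_t$ is the same. □

### 7.2. Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Define the ideal pairs by (2.3), using the windows $Y^\circ_s$. In the cell starting at $\tau/T$, the first pair depends on innovations at times in $(\tau,\tau+2H]$, and the second on those in $(\tau+2H,\tau+4H]$. The two pairs are therefore independent.

Let $\mathbf S$ and $\mathbf S^\circ$ be the vectors of all actual and all ideal averages in (2.3), before the normal variables are added. Conditioning on the process and comparing two normal laws bounds the total variation distance by $\mathrm E\min\{1,T|\mathbf S-\mathbf S^\circ|\}$.

By (7.1), with probability $1-O(T^{-1})$ all windows of both kinds have norm at most $T$. The statistics are smooth functions of the windows, with gradients of polynomial growth. On this event, therefore,

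$$|\mathbf S-\mathbf S^\circ|\le CT^C\sum_s|Y_s-Y^\circ_s|.$$

The distance is thus $O(T^{-1}+T^C\lambda^L)=O(T^{-1})$.

(i) For a time $t$ used in the cell $Q$, put $c_t=H^{-1}\int_Qg$. Each cell has length at most $8H/T$, so

$$\sum_tc_t^2=\frac1H\sum_Q\Big(\int_Qg\Big)^2\le\frac8T\|g\|^2.$$

Now apply Lemma 7.3. The auxiliary noise contributes a centred normal variable with variance at most $T^{-2}\|g\|^2$.

(ii) We first show that

$$|\mathrm EU_t-a_i(t/T)\mathrm EV_t|\le C\omega^\kappa,\qquad|\mathrm EV_t|\le C,\qquad\mathrm EV_t\ge2c_0-C\omega\tag{7.3}$$

for a constant $c_0>0$. For $\kappa=1$ this is Lemma 7.1.

Let $\kappa=2$. By Lemma 7.1, the $d$ arguments in (2.2) have means $\gamma_n(1,\vartheta^n)$, $1\le n\le d$, where $c\le\gamma_n\le C$ and $|\vartheta^n-a(t/T)|\le C\omega$. These arguments are independent of each other and of $Y_t$. The polynomial $F(\vartheta)=\mathrm E\{u_t(\vartheta)-a_i(t/T)v_t(\vartheta)\}$ has bounded coefficients, and multilinearity gives

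$$\mathrm EU_t-a_i(t/T)\mathrm EV_t=\gamma_1\cdots\gamma_d\,F^\sharp\big((1,\vartheta^1),\dots,(1,\vartheta^d)\big).$$

Expand the form around $\bar\vartheta=d^{-1}\sum_n\vartheta^n$. By symmetry, the terms linear in the differences $\vartheta^n-\bar\vartheta$ add up to zero. Since $\omega$ is bounded, the form equals $F(\bar\vartheta)+O(\omega^2)$, which is $O(\omega^2)$ by Lemma 7.2. The same argument gives $\mathrm EV_t=\gamma_1\cdots\gamma_d\{\Pi_t+O(\omega)\}$. This proves (7.3).

Now regard $\omega_\nu$ and $\omega$ as step functions, and put $w=\max\{\mathrm EV,c_0\}$. On a cell where $w\ne\mathrm EV$, (7.3) forces $\omega\ge c$. Hence $|\mathrm EV-w|\le C\omega^\kappa$ everywhere. Averaging (7.3) within each cell also gives $|\mathrm EU-a_i\mathrm EV|\le C(\omega^\kappa+\omega_i)$. Consequently

$$\|b\|^2\le C\sum_\nu\|\omega_\nu\|_{2\kappa}^{2\kappa}+C\|\omega_i\|^2\le CB_T,$$

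by Lemma A.1(iii). □

*Proof of Proposition 3.2.* Let $U,V,w,b$ refer to the first ideal pair, and recall that $w\ge c_0$. Let $P$ be the orthogonal projection of $a_i$ onto the functions that are polynomials of degree less than $r$ on each dyadic interval $I$ of length $2^{-J}$. Write $P=\Lambda_I'\alpha_I$ on $I$. Both $\Lambda_I$ and $P$ are uniformly bounded. Define

$$\Upsilon=(U-\mathrm EU)-P(V-\mathrm EV),\qquad\xi_I=\langle\Upsilon\Lambda_I\rangle_I,\qquad b_I=\langle b+|a_i-P|\rangle_I,$$

$$G_I=\langle w\Lambda_I\Lambda_I'\rangle_I,\qquad\Xi_I=\langle(V-\mathrm EV)\Lambda_I\Lambda_I'\rangle_I.$$

Let $\zeta=\Lambda_I'G_I^{-1}\xi_I$ on $I$, and put $z_{jk}=\int\zeta\psi_{jk}$.

The eigenvalues of $G_I$ are at least $c_0$. Thus $\zeta=\mathcal K\Upsilon$, where $\mathcal K$ is a deterministic self-adjoint operator on $L_2[0,1]$ of norm at most $1/c_0$. It follows that $z_{jk}=\int(\mathcal K\psi_{jk})\Upsilon$. Proposition 3.1(i) now gives $\|z_{jk}\|_{(5)}\le CT^{-1/2}$, and also

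$$\|\xi_I\|_{(5)}+\|\Xi_I\|_{(5)}\le C(2^J/T)^{1/2}.\tag{7.4}$$

The $\varrho_{jk}$ are the coefficients of $\tilde a_J-a_i-\zeta$, which we bound pointwise. By the definition of $b$,

$$|\hat G_I-G_I-\Xi_I|\le Cb_I,\qquad|\langle U\Lambda_I\rangle_I-\hat G_I\alpha_I-\xi_I|\le Cb_I.$$

Put $\gamma_I=\min\{|\hat G_I-G_I|,c_0/2\}$. The first inequality implies $\gamma_I^2\le C(|\Xi_I|^2+b_I)$.

If $|\hat G_I-G_I|\le c_0/2$, then $|\hat G_I^{-1}|\le2/c_0$ and $|\hat G_I^{-1}-G_I^{-1}|\le C\gamma_I$. The second inequality then gives

$$|\hat\alpha_I-\alpha_I-G_I^{-1}\xi_I|\le C(b_I+\gamma_I|\xi_I|).$$

Since truncation is a contraction, we obtain on $I$

$$\big|\tilde a_J-[a_i+\zeta]\big|\le C\big(|a_i-P|+b_I+\gamma_I^2+|\xi_I|^2\big).$$

If $|\hat G_I-G_I|>c_0/2$, this inequality still holds, because its left-hand side is bounded and $\gamma_I=c_0/2$.

Since $|a_i|\le2^p-1$, truncation changes $a_i+\zeta$ only if $|\zeta|>1$, and then by at most $|\zeta|\le\zeta^2\le C|\xi_I|^2$. Altogether,

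$$|\tilde a_J-a_i-\zeta|\le C\big(|a_i-P|+b_I+|\Xi_I|^2+|\xi_I|^2\big)\quad\text{on }I.$$

Square, integrate and take expectations. By Jensen's inequality and (7.4),

$$\mathrm E\sum_{j,k}\varrho_{jk}^2\le C\big(\|a_i-P\|^2+\|b\|^2+2^{2J}T^{-2}\big).$$

Lemma A.1(i) and Proposition 3.1(ii) complete the proof. □

## Appendix

We collect here the deterministic facts used above. The arguments are standard.

**Lemma A.1.** *Let $f\in\mathscr F_\nu$ have coefficients $\beta_{jk}$. Put $m=m_\nu$, $\tilde p=\min\{p_\nu,2\}$ and $\tilde s=m+1/2-1/\tilde p$.*

*(i) We have $|\beta_{j\cdot}|_{\tilde p}\le C2^{-j\tilde s}$. If $P_J$ is the orthogonal projection onto piecewise polynomials of degree less than $r$ on the dyadic intervals of length $2^{-J}$, then $\|f-P_Jf\|\le C2^{-J\tilde s}$.*

*(ii) A class of type (a) is uniformly equicontinuous.*

*(iii) Let $\omega_f(x)$ be the oscillation of $f$ over the cell containing $x$. For $\gamma\in\{2,4\}$, we have $\|\omega_f\|_\gamma^\gamma\le Ch^{\min\{\gamma m,1\}}$.*

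*Proof.* Put $f_j=\sum_k\beta_{jk}\psi_{jk}$.

(i) For type (a), the first bound follows from the definition, together with Hölder's inequality if $p_\nu>2$. For type (b) and $j\ge j_0$, $|\beta_{jk}|$ is at most $C2^{-j/2}$ times the variation of $f$ over the supporting interval of $\psi_{jk}$. Summing gives $|\beta_{j\cdot}|_1\le C2^{-j/2}$. The scaling coefficients are bounded.

In both cases, $\|f_j\|\le C2^{-j\tilde s}$ and $\|f_j^{(r)}\|\le C2^{jr}2^{-j\tilde s}$. Taylor's formula gives

$$\|f_j-P_Jf_j\|\le C\min\{1,2^{(j-J)r}\}2^{-j\tilde s}.$$

Sum over $j$, using $0<\tilde s<r$.

(ii) This follows from $\|f_j\|_\infty\le C2^{-j(m-1/p_\nu)}$ and $\|f_j'\|_\infty\le C2^j$.

(iii) For type (b), the oscillations over the cells have a bounded sum, so $\int\omega_f^\gamma\le Ch$. For type (a), put

$$\pi=\max\{p_\nu,\gamma\},\qquad m'=\min\{m-1/p_\nu+1/\pi,\ 3/4\}.$$

Then $1/\pi<m'<1$, $m'\ge\min\{m,1/\gamma\}$ and $|\beta_{j\cdot}|_\pi\le C2^{-j(m'+1/2-1/\pi)}$.

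The oscillation of $f_j$ over a cell is at most $C2^{j/2}\min\{1,2^jh\}$ times the largest $|\beta_{jk}|$ for which the support of $\psi_{jk}$ meets that cell. Each support meets cells of total length at most $C\max\{h,2^{-j}\}$. The series $\sum_jf_j$ converges uniformly to $f$, so

$$\|\omega_f\|_\gamma\le\|\omega_f\|_\pi\le C\sum_j\min\{1,2^jh\}\max\{1,2^jh\}^{1/\pi}2^{-jm'}\le Ch^{m'}.\qquad\square$$

The following stability bound is of the kind established by Künsch (1995) and Moulines *et al.* (2005). We include a proof that allows jumps.

**Lemma A.2.** *Let $A_t$ be the companion matrix of (1.1) at time $t$. Under Assumptions 3 and 4 there are $C$ and $\lambda<1$ such that*

$$|A_tA_{t-1}\cdots A_{s+1}|\le C\lambda^{t-s},\qquad0\le s<t\le T.$$

*Proof.* The companion matrices with spectral radius at most $(1+\rho)^{-1}$ form a compact set. Their resolvents are uniformly bounded on a circle with radius strictly between $(1+\rho)^{-1}$ and 1. By Cauchy's formula, there is an $n_0$ such that $|A^{n_0}|\le1/4$ for all of them.

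By uniform continuity, there is a $\delta_0>0$ with the following property. A product over $n_0$ consecutive times has norm at most $1/2$ unless some $a_\nu$ oscillates by more than $\delta_0$ over these times.

Divide $s+1,\dots,t$ into groups of $n_0$ consecutive times and a shorter remainder. For large $T$, Lemma A.1(ii) shows that a coefficient of type (a) causes no exceptional group. A coefficient of type (b) causes at most $R_\nu/\delta_0$ of them. The exceptional groups and the remainder contribute a bounded factor, so the claim holds with $\lambda=2^{-1/n_0}$. □

**Lemma A.3.** *Let $\chi$ be as in Section 6 and $0<\upsilon\le1$. Let $f(x)=\sum_{\nu=1}^nc_\nu\chi((x-x_\nu)/\upsilon)$, where $|c_\nu|\le1$ and the points $x_\nu$ are at least $\upsilon$ apart. Then $f$ has total variation at most $Cn$. For $0<m<r$ and $1\le\pi,q\le\infty$,*

$$\|f\|_{m,\pi,q}\le C\upsilon^{-m}(n\upsilon)^{1/\pi}.$$

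*Proof.* The bound on the variation is immediate. The bumps do not overlap, so $\|f\|_\pi+\upsilon^r\|f^{(r)}\|_\pi\le C(n\upsilon)^{1/\pi}$. For $j\ge j_0$, Hölder's inequality, Taylor's formula and the vanishing moments give

$$2^{j(1/2-1/\pi)}|\beta_{j\cdot}|_\pi\le C\min\{\|f\|_\pi,2^{-jr}\|f^{(r)}\|_\pi\}.$$

The scaling coefficients are bounded by $C\|f\|_\pi$. It remains to note that $\sum_j2^{jm}\min\{1,(2^j\upsilon)^{-r}\}\le C\upsilon^{-m}$. □
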